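\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\title{Optimal estimation of correlations in multivariate heavy-tailed models with unknown tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk factors obtained by multiplying the coordinates of a Gaussian vector by positive random scales, a class that contains the stable-like and $t$-like laws of Marinelli, d'Addona and Rachev. The law of the scales is unknown and arbitrary, apart from any prescribed independence between groups of coordinates. We determine the exact local asymptotic minimax risk for the Gaussian correlation matrix and attain it by an explicit estimator. The associated confidence intervals have coverage error $O(n^{-1/2})$ up to logarithms, uniformly in the law of the scales. In the stable-like and $t$-like models the asymptotic variance is strictly smaller than that of the original moment estimators with known marginals.
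\end{abstract}

\section{Introduction}
This paper determines how accurately the dependence parameters of a heavy-tailed vector of risk factors can be estimated when its tails are unknown. The vectors we consider have the form $X=(R_1G_1,\ldots,R_dG_d)$, where $G$ is Gaussian with correlation matrix $Q$ and the positive scales $R_j$ are independent of $G$. Marinelli, d'Addona and Rachev \cite{MDR} proposed two such models for Value-at-Risk estimation. In both, the scales are independent and each marginal has its own tail index. Their main theoretical result \cite[Prop.~3]{MDR} concerns stable marginals with indices $\alpha_j$. It says that an estimator of a correlation based on a signed moment of order $p<\min_j\alpha_j/4$ is asymptotically normal, provided the indices and scale parameters are known. They ask for confidence intervals with all parameters unknown \cite[Remark~4]{MDR}. They also leave open the analysis of dependent scales, which they suggest as a way to obtain tail dependence \cite[\S2.4]{MDR}.

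Some earlier work bears on these questions. Since $X$ and $G$ have the same signs, the classical quadrant correlation \cite{Blo} gives an asymptotically normal estimator of $Q$ under any law of the scales. This is the natural benchmark. Signs and logarithms of squares were used in \cite{HRS} for a stochastic volatility model of the same product form. Graphical models with independent scales from specified families are fitted in \cite{FD,BRB}, and joint asymptotic normality of moment estimators is proved in \cite{BOT} for one common stable scale. Efficient estimators are known for Gaussian copulas \cite{KW,SAW} and for elliptical laws \cite{HOP}, but neither class contains the models above. For the latter we know of no efficient estimator or sharp lower bound under an unknown law of the scales, even when $d=2$.

We obtain the following results, in every dimension and without moment or smoothness assumptions on the scales, which may be dependent. In \S\ref{sec:est} we construct an asymptotically normal estimator of $Q$ and prove a Berry--Esseen bound for its studentized version, uniformly in the law of the scales (Theorem~\ref{thm:clt}). In \S\ref{sec:opt} we show that it is locally asymptotically minimax at every law of the model (Theorem~\ref{thm:lam}). In \S\ref{sec:comp} we prove that it improves strictly on the sign estimator and on the estimators of \cite{MDR}. In \S\ref{sec:stable} we answer the question in \cite[Remark~4]{MDR} with an estimator of all parameters of the stable-like model that attains the Cram\'er--Rao bound.

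The method uses signed moments of imaginary order. The idea of reaching efficiency through many values of a characteristic function is due to Feuerverger and McDunnough \cite{FM}, the regularized weighting to Carrasco and Florens \cite{CF}, and the one-step correction to Le Cam. An increasing sequence of information matrices is used for finite mixtures in \cite{GRV}. The steps specific to our model are the elimination of the scales, which rests on Lemma~\ref{lem:zero}, and the proof that this elimination loses no information, which rests on Lemma~\ref{lem:smooth}.

\medskip

Our notation is as follows. We write $Pf=\int f\,dP$, $y\sg{p}=|y|^p\sgn y$, and $\Rightarrow$ for convergence in law. The empirical measure of $n$ independent copies of $X$ is $\P_n$. Symmetric matrices are ordered as quadratic forms. The variable $Z$ is standard Gaussian with distribution function $\Phi$, and
\[
m(z):=\E|Z|^z=2^{z/2}\pi^{-1/2}\,\Gamma\big((1+z)/2\big),\qquad \Re z>-1.
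\]
Positive constants $c$ may change from line to line. The results we quote from asymptotic statistics are stated in Appendix~\ref{sec:app}.

\section{Risk factors with unknown scale distribution}

\subsection{Description of the model}
Let $d\ge2$ and $r=d(d-1)/2$. Let $\Theta\subset\R^r$ be the bounded, open, convex set of those $q=(q_{jl})_{j<l}$ that are the off-diagonal entries of a positive definite correlation matrix $Q$. Fix a partition $\mathcal B$ of $\{1,\ldots,d\}$. The model $\mathcal P$ consists of the laws $P=P_{q,F}$ of
\[
X=(R_1G_1,\ldots,R_dG_d),\qquad G\sim N(0,Q),\quad q\in\Theta,
\]
where $G$ and the vectors $R_B=(R_j)_{j\in B}$, $B\in\mathcal B$, are independent, and $R_B$ has an arbitrary law $F_B$ on $]0,\infty[^B$.

With the partition into singletons, $\mathcal P$ contains the stable-like laws (see \S\ref{sec:stable}) and the $t$-like laws, for which $R_j^{-2}$ is a multiple of a $\chi^2$ variable. With a single block there is no restriction on $R$. Then $\mathcal P$ also contains the sub-Gaussian stable, multivariate $t$ and grouped $t$ laws, and all models with dependent subordinators.

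By Sheppard's formula,
\begin{equation}\label{eq:shep}
P\sgn(x_jx_l)=\tfrac2\pi\arcsin q_{jl},
\end{equation}
so $q=q(P)$ is a function of $P$, continuous in total variation. For $u=(S,t)$ with $S\subseteq\{1,\ldots,d\}$ and $t\in\R^d$, put
\[
\chi_u(x)=\prod_{j\in S}\sgn x_j\,\prod_{j=1}^d|x_j|^{it_j},\qquad M_u(q)=\E\chi_u(G).
\]
The $\chi_u$ are the characters of the group $(\R\setminus\{0\})^d\cong\{\pm1\}^d\times\R^d$. A finite signed measure on this group is therefore determined by their integrals. Independence gives
\begin{equation}\label{eq:fact}
P\chi_u=M_u(q)\prod_{B\in\mathcal B}\phi_B(t),\qquad \phi_B(t):=\E\prod_{j\in B}R_j^{it_j}.
\end{equation}
Let $\varphi_q$ be the density of $G$ and $\lambda=\nabla_q\log\varphi_q$. By (A1) and (A2), the score for $q$ with $F$ fixed is $\ell(X)=\E[\lambda(G)\mid X]$.

\subsection{Estimation}\label{sec:est}
To solve (\ref{eq:fact}) for $\phi_B$ we need to know that the numbers $M_{S,t}(q)$ cannot vanish for all $S$ at once. The proof uses a determinant argument borrowed from the theory of hypergeometric integrals (cf.\ \cite{Aom}). It is also valid for $d=1$.

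\begin{lemma}\label{lem:zero}
For every compact $\mathcal K\subset\Theta$ there is $c$ such that
\[
\sum_S|M_{S,t}(q)|^2\ge e^{-c(1+|t|)}\qquad\text{for all } q\in\mathcal K,\ t\in\R^d.
\]
\end{lemma}

\begin{proof}
For a polynomial $f$, let $[f]\in\mathbb C^{2^d}$ be the column vector $(\E[\chi_{S,t}(G)f(G)])_S$. We must bound $|[1]|$ from below. Let $x^\mu$ be a monomial with support $T=\{j:\mu_j\ge1\}$. For $j\in T$, the function $\chi_{S,t}(x)x^\mu$ is locally Lipschitz in $x_j\in\R$. Gaussian integration by parts gives
\[
[x^\mu(Q^{-1}x)_j]=(\mu_j+it_j)[x^\mu/x_j],\qquad j\in T.
\]
The principal submatrix of $Q^{-1}$ indexed by $T$ is invertible, so
\begin{equation}\label{eq:red}
[x^\mu x_j]=\sum_{l\notin T}a_{jl}[x^\mu x_l]+\sum_{l\in T}b_{jl}(\mu_l+it_l)[x^\mu/x_l],\qquad j\in T,
\end{equation}
where $a_{jl}$ and $b_{jl}$ are continuous in $q$ and do not depend on $t$.

Every monomial that is not square-free occurs on the left of (\ref{eq:red}). The monomials in the first sum have the same degree as $x^\mu x_j$ and a larger support, while in the second sum the degree is lower by two. Repeated use of (\ref{eq:red}) therefore terminates. It expresses any $[f]$ as a combination of the vectors $[x_T]$, where $x_T=\prod_{j\in T}x_j$ and $T\subseteq\{1,\ldots,d\}$. If $\deg f\le|T|+2$, the coefficient of $[x_T]$ so obtained is affine in $t$, because the degree can have been lowered at most once.

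Fix $q\in\mathcal K$. For $0\le s\le1$, let $\Pi(s)$ be the square matrix with columns $[x_T]$, computed at the parameter $sq$. The derivative of $[x_T]$ in $s$ is $[x_T\,\partial_s\log\varphi_{sq}]$, and $\partial_s\log\varphi_{sq}$ is a polynomial of degree at most two. Hence $\Pi'=\Pi C$, where $C$ is continuous in $s$ and its diagonal entries are bounded by $c(1+|t|)$. Liouville's formula yields
\[
|\det\Pi(1)|\ge e^{-c(1+|t|)}|\det\Pi(0)|.
\]
By parity, $\Pi(0)$ is diagonal. Its diagonal entries are products of factors $m(it_j)$ and $m(1+it_j)$, whose squared moduli are $1/\cosh(\pi t_j/2)$ and $t_j/\sinh(\pi t_j/2)$. Thus $|\det\Pi(1)|\ge e^{-c(1+|t|)}$. The columns of $\Pi(1)$ are bounded uniformly in $t$ and $q$, so Hadamard's inequality gives $|\det\Pi(1)|\le c\,|[1]|$.
\end{proof}

Let $t^B$ be the vector $t$ with its coordinates outside $B$ set to zero. By Lemma~\ref{lem:zero}, applied to $G_B$, we may define
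\[
\beta_{B,t}(x)=\sum_{S\subseteq B}c_{B,S}(t)\,\chi_{S,t^B}(x),\qquad
c_{B,S}(t)=\frac{\overline{M_{S,t^B}(q)}}{\sum_{S'\subseteq B}|M_{S',t^B}(q)|^2}.
\]
For $B=\{j\}$ this is $|x_j|^{it_j}/m(it_j)$. By (\ref{eq:fact}), $P_{q,F}\beta_{B,t}=\phi_B(t)$. For $q\in\Theta$ and an arbitrary probability measure $P$ on $(\R\setminus\{0\})^d$, set
\begin{align*}
\Psi_u(q,P)&=P\chi_u-M_u(q)\prod_BP\beta_{B,t},\\
\psi_u&=\chi_u-P\chi_u-M_u(q)\sum_B(\beta_{B,t}-P\beta_{B,t})\prod_{B'\ne B}P\beta_{B',t}.
\end{align*}
Then $\Psi_u(q,P_{q,F})=0$ for every $F$, and $\psi_u$ is the centered derivative of $\Psi_u$ with respect to $P$.

For $k\ge1$, let $\mathcal U_k$ be the set of all $(S,t)$ with $t\in(2^{-k}\mathbb Z\cap[-k,k])^d$. Let $\Psi^k(q,P)$ be the real vector formed by the $r$ differences $P\sgn(x_jx_l)-\frac2\pi\arcsin q_{jl}$ and by the real and imaginary parts of $\Psi_u$, $u\in\mathcal U_k$. Form $\psi^k$ in the same way from the functions $\sgn(x_jx_l)-P\sgn(x_jx_l)$ and $\psi_u$. Define the following functions of $(q,P)$:
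\begin{gather*}
D_k=-\partial_q\Psi^k,\qquad \Sigma_k=P[\psi^k(\psi^k)^\top],\qquad J_k=D_k^\top(\Sigma_k+2^{-k}I)^{-1}D_k,\\
W_k=J_k^{-1}D_k^\top(\Sigma_k+2^{-k}I)^{-1},\qquad V_k=W_k\Sigma_kW_k^\top,\qquad \xi_k=W_k\psi^k.
\end{gather*}
To see that $J_k$ is invertible, note that
\begin{equation}\label{eq:var}
\ip{J_ka}{a}=\max_w\big\{2\ip{w}{D_ka}-P\ip{w}{\psi^k}^2-2^{-k}|w|^2\big\}.
\end{equation}
This shows that $J_k$ increases with $k$. Taking the first $r$ coordinates of $w$ equal to $2a/(\pi(r+1))$ and the others zero, we obtain $J_k\ge4I/(\pi^2(r+1))$. Consequently
\begin{equation}\label{eq:J}
W_kD_k=I,\qquad V_k\le J_k^{-1}\le\tfrac{\pi^2}{4}(r+1)I.
\end{equation}

We can now define the estimator. Let $n\ge3$ and $k_n=\lceil\log\log n\rceil$. Let $\tilde q_n$ be the sign estimator, with entries $\sin(\frac\pi2\P_n\sgn(x_jx_l))$, replaced by $0$ if it falls outside $\Theta$. Set
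\begin{equation}\label{eq:est}
\hat q_n=\tilde q_n+W_{k_n}(\tilde q_n,\P_n)\,\Psi^{k_n}(\tilde q_n,\P_n),\qquad \hat V_n=V_{k_n}(\tilde q_n,\P_n),
\end{equation}
where $\hat q_n$ is replaced by $\tilde q_n$ if it falls outside $\Theta$.

From now on $P\in\mathcal P$, and quantities without arguments are evaluated at $(q(P),P)$. Let $\mathcal E$ be the closed linear span in $L^2(P)$ of the components of all the $\psi^k$. By continuity in $t$, it contains the real and imaginary parts of every $\psi_u$. Let $\ell^*$ be the componentwise orthogonal projection of $\ell$ on $\mathcal E$, and put
\[
J=P[\ell^*\ell^{*\top}],\qquad V=V(P)=J^{-1}.
\]

\begin{lemma}\label{lem:lim}
One has $J_k\uparrow J$, so $J$ is invertible. Moreover $P[\xi_k\ell^\top]=I$, $\xi_k\to V\ell^*$ in $L^2(P)$, and $V_k\to V$.
\end{lemma}

\begin{proof}
Differentiating $\Psi^k(q,P_{q,F})=0$ in $q$ gives $D_k=P[\psi^k\ell^\top]=P[\psi^k\ell^{*\top}]$. Hence $P[\xi_k\ell^\top]=I$, and (\ref{eq:var}) becomes
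\[
\ip{(J-J_k)a}{a}=\min_w\big\{P\big(\ip{a}{\ell^*}-\ip{w}{\psi^k}\big)^2+2^{-k}|w|^2\big\}.
\]
The right side tends to zero, as one sees by fixing a finite linear combination close to $\ip{a}{\ell^*}$ and letting $k\to\infty$. The minimizer is $w=(\Sigma_k+2^{-k}I)^{-1}D_ka$, for which $\ip{w}{\psi^k}=\ip{a}{J_k\xi_k}$. Therefore $J_k\xi_k\to\ell^*$ in $L^2(P)$. The remaining claims follow, since $V_k=P[\xi_k\xi_k^\top]$.
\end{proof}

Given a compact $\mathcal K\subset\Theta$, we write $\Lambda_n$ for any quantity $c(\log n)^c$ with $c$ depending only on $d$ and $\mathcal K$.

\begin{lemma}\label{lem:exp}
There is $n_0=n_0(d,\mathcal K)$ such that the following holds for $n\ge n_0$, $k=k_n$ and all $P\in\mathcal P$ with $q(P)\in\mathcal K$. One has $\sup_x|\xi_k(x)|\le\Lambda_n$ and, on an event $\Omega_n$ with $\P(\Omega_n^c)\le\Lambda_ne^{-(\log n)^2/4}$,
\[
|\hat q_n-q-\P_n\xi_k|\le\frac{\Lambda_n}{n},\qquad |\P_n\xi_k|+\|\hat V_n-V_k\|\le\frac{\Lambda_n}{\sqrt n}.
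\]
\end{lemma}

\begin{proof}
Let $\mathcal K'\subset\Theta$ be a compact convex neighborhood of $\mathcal K$. Since $|\chi_u|=1$, each $q$-derivative of $M_u$ is bounded on $\mathcal K'$ uniformly in $u$. Products and conjugates of characters are characters. Each entry of $\Psi^k$, $D_k$ and $\Sigma_k$ is thus a polynomial in the real and imaginary parts of $P\chi_u$, $u\in\mathcal U_{2k}$, with degree and number of terms bounded in terms of $d$. By Lemma~\ref{lem:zero}, its coefficients and their first two $q$-derivatives are bounded on $\mathcal K'$ by $e^{ck}\le\Lambda_n$. Likewise $|\mathcal U_{2k}|$, $\sup|\psi^k|$ and $\|(\Sigma_k+2^{-k}I)^{-1}\|$ are at most $\Lambda_n$. With (\ref{eq:J}), this gives $\|W_k\|\le\Lambda_n$ and the bound on $\xi_k$.

Let $\Omega_n$ be the event that $|\P_n\chi_u-P\chi_u|\le n^{-1/2}\log n$ for all $u\in\mathcal U_{2k}$. Hoeffding's inequality gives $\P(\Omega_n^c)\le4|\mathcal U_{2k}|e^{-(\log n)^2/4}$. On $\Omega_n$ we have $|\tilde q_n-q|+|\P_n\psi^k|\le\Lambda_n/\sqrt n$ and $\tilde q_n\in\mathcal K'$ for $n$ large. By Taylor's formula,
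\[
\big|\Psi^k(\tilde q_n,\P_n)-\P_n\psi^k+D_k(\tilde q_n-q)\big|\le\Lambda_n/n.
\]
Also, $D_k$ and $\Sigma_k$ change by at most $\Lambda_n/\sqrt n$ when $(q,P)$ is replaced by $(\tilde q_n,\P_n)$. The same is then true of $W_k$ and $V_k$, by (\ref{eq:J}) and the identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$. Substituting in (\ref{eq:est}) and using $W_kD_k=I$ gives the expansion. The expansion also shows that the one-step value lies in $\Theta$ for $n$ large.
\end{proof}

\begin{thm}\label{thm:clt}
\emph{(i)} For every $P\in\mathcal P$, $\hat V_n\to V(P)$ in probability and
\[
\sqrt n(\hat q_n-q)\Rightarrow N\big(0,V(P)\big).
\]
\emph{(ii)} For every compact $\mathcal K\subset\Theta$ there is $c=c(d,\mathcal K)$ such that
\[
\sup_{z\in\R}\Big|\P\Big(\sqrt n\,\ip{a}{\hat q_n-q}\le z\,\ip{\hat V_na}{a}^{1/2}\Big)-\Phi(z)\Big|\le\frac{c(\log n)^c}{\sqrt n}
\]
for all $n\ge3$, all $a\ne0$, all $q\in\mathcal K$ and all laws $F_B$ of the scales.
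\end{thm}

\begin{proof}
The functions $\xi_k$ and $\ell^*$ are centered. By Lemma~\ref{lem:lim}, $\sqrt n\,\P_n(\xi_{k_n}-V\ell^*)\to0$ in $L^2$. Part (i) now follows from Lemma~\ref{lem:exp} and the central limit theorem.

For (ii), let $|a|=1$ and $k=k_n$. We have $1=P[\ip{a}{\xi_k}\ip{a}{\ell}]$ and $P|\ell|^2\le\E|\lambda(G)|^2\le c$. Hence $\ip{V_ka}{a}\ge1/c$ by the Cauchy--Schwarz inequality. By Lemma~\ref{lem:exp}, on $\Omega_n$ and for $n$ large the studentized statistic differs by at most $\Lambda_n/\sqrt n$ from
\[
\sqrt n\,\P_n\ip{a}{\xi_k}\big/\ip{V_ka}{a}^{1/2}.
\]
This is a standardized sum of i.i.d.\ variables bounded by $\Lambda_n$. By the Berry--Esseen theorem, its distribution function is within $\Lambda_n/\sqrt n$ of $\Phi$. As $\Phi$ is Lipschitz, (ii) follows for large $n$, and then for all $n\ge3$ by increasing $c$.
\end{proof}

\subsection{Optimality}\label{sec:opt}
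For a lower bound we would like to realize $\ell-\ell^*$ as the score of a perturbation of $F$. This calls for a deconvolution that need not be possible. We show that it becomes possible after an arbitrarily small smoothing of $F$. Let
\[
\gamma(y)=\frac1{2\pi}\Big(\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y-\pi/2)^2}\Big).
\]
This is an average of two translates of the Fej\'er density. Its Fourier transform $\hat\gamma(t)=\int e^{ity}\gamma(y)\,dy$ vanishes outside $[-2,2]$, and $(1+y^2)\gamma(y)$ lies between two positive constants. Let $\eta_1,\ldots,\eta_d$ be i.i.d.\ with density $\gamma$ and independent of $(R,G)$. For $\delta>0$ put
\[
R'_j=R_je^{\delta\eta_j},\qquad X'_j=R'_jG_j.
\]
The law $P_\delta$ of $X'$ belongs to $\mathcal P$. Since $P$ has a density and translations are continuous in $L^1$, $P_\delta\to P$ in total variation as $\delta\to0$.

\begin{lemma}\label{lem:smooth}
Let $g\in L^2(P)$ be real, centered and orthogonal to $\mathcal E$. For every $\delta>0$ there are centered, square integrable variables $h_B(R'_B)$, $B\in\mathcal B$, such that
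\[
\E[g(X)\mid X']=\E\Big[\sum_Bh_B(R'_B)\,\Big|\,X'\Big].
\]
\end{lemma}

\begin{proof}
Constants may depend on $\delta$ and $q$, and logarithms are taken componentwise. Let $\gamma_B$ be the density of $\delta\eta_B$. The two-sided bound on $\gamma$ implies
\begin{equation}\label{eq:peetre}
\gamma_B(y-z)\le c\,\gamma_B(y)\prod_{j\in B}(1+z_j^2),\qquad y,z\in\R^B.
\end{equation}
By Lemma~\ref{lem:zero}, each $c_{B,S}$ is a smooth function on $\R^B$, and $c_{B,S}(-t)=\overline{c_{B,S}(t)}$. Multiplying it by an even smooth cutoff, we find a real Schwartz function $\omega_S$ with $\hat\omega_S=c_{B,S}$ on the support of $\hat\gamma_B$. Put $\rho_S=\omega_S*\gamma_B$. Then $\hat\rho_S=c_{B,S}\hat\gamma_B$, and $|\rho_S|\le c\gamma_B$ by (\ref{eq:peetre}). With $Y_B=\log|X_B|=\log R_B+\log|G_B|$, define
\[
\nu_B(y)=\sum_{S\subseteq B}\E\big[g(X)\chi_{S,0}(X)\rho_S(y-Y_B)\big],\qquad
f_B(y)=\E\gamma_B(y-\log R_B).
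\]
The function $f_B>0$ is the density of $\log R'_B$. By (\ref{eq:peetre}) and the independence of $R$ and $G$, we have $\E\gamma_B(y-Y_B)\le cf_B(y)$. The Cauchy--Schwarz inequality then gives
\[
\nu_B(y)^2\le c\,f_B(y)\,\E\big[g(X)^2\gamma_B(y-Y_B)\big].
\]
Thus $\int\nu_B^2/f_B\le cPg^2$, and $h_B(R'_B):=(\nu_B/f_B)(\log R'_B)$ is square integrable. Moreover
\[
\E\Big[h_B(R'_B)\prod_{j\in B}(R'_j)^{it_j}\Big]=\hat\nu_B(t)=\hat\gamma_B(t)\,P[g\beta_{B,t}].
\]
It follows that, for every $u=(S,t)$,
\begin{align*}
\E\Big[\chi_u(X')\sum_Bh_B(R'_B)\Big]
&=\Big(\prod_j\hat\gamma(\delta t_j)\Big)M_u(q)\sum_BP[g\beta_{B,t}]\prod_{B'\ne B}\phi_{B'}(t)\\
&=\Big(\prod_j\hat\gamma(\delta t_j)\Big)P[g\chi_u]=\E\big[\chi_u(X')g(X)\big],
\end{align*}
where the second equality uses $P[g\psi_u]=Pg=0$. Uniqueness of Fourier transforms gives the identity. Finally, the means of the $h_B(R'_B)$ add up to $Pg=0$, so we can center each of them without changing their sum.
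\end{proof}

By a \emph{loss function} we mean a continuous, even function $L:\R^r\to[0,\infty[$ with convex sublevel sets and at most polynomial growth. Let $\mathcal P_\varepsilon(P)$ be the set of laws in $\mathcal P$ at total variation distance less than $\varepsilon$ from $P$.

\begin{thm}\label{thm:lam}
For every $P\in\mathcal P$, every loss function $L$ and every sequence of estimators $T_n$,
\[
\lim_{\varepsilon\downarrow0}\,\liminf_{n\to\infty}\sup_{P'\in\mathcal P_\varepsilon(P)}\E_{P'}L\big(\sqrt n(T_n-q(P'))\big)\ge\int L\,dN\big(0,V(P)\big).
\]
For $T_n=\hat q_n$ equality holds, also with $\limsup$ in place of $\liminf$.
\end{thm}

\begin{proof}
Given $\varepsilon$, choose $\delta$ with $P_\delta\in\mathcal P_{\varepsilon/2}(P)$. Apply Lemma~\ref{lem:smooth} to the components of $\ell-\ell^*$, obtaining $\R^r$-valued functions $h_B$. Let $F'_B$ be the law of $R'_B$. For small $\tau\in\R^r$, consider the element of $\mathcal P$ with correlations $q+\tau$ and scale laws
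\[
dF_{B,\tau}=\frac{\big(1-\frac12\ip{\tau}{h_B}\big)^2}{1+\frac14F'_B\ip{\tau}{h_B}^2}\,dF'_B.
\]
Since $0\le|1-z|-(1-z)\le2|z|1_{\{|z|>1\}}$, the family $F_{B,\tau}$ is differentiable in quadratic mean at $0$, with score $-h_B$. By (A2), the observed submodel is differentiable in quadratic mean with score
\[
\E\Big[\lambda(G)-\sum_Bh_B(R'_B)\,\Big|\,X'\Big]=\E[\ell^*(X)\mid X'].
\]
Here we used $\E[\lambda(G)\mid X,\eta]=\ell(X)$. By Jensen's inequality, the information $I_\delta$ of the submodel satisfies $I_\delta\le J$. It is nonsingular, because by (\ref{eq:shep}) the covariance of the score with the $r$ sign products is an invertible matrix. For small $\tau$ the submodel lies in $\mathcal P_\varepsilon(P)$. The lower bound follows from (A3) and (A4).

For the upper bound, take any laws $P^{(n)}\in\mathcal P$ converging to $P$ in total variation, possibly along a subsequence. It suffices to show that the risks of $\hat q_n$ under $P^{(n)}$ have upper limit at most $\int L\,dN(0,V)$. Mark quantities computed at $P^{(n)}$ by a superscript. Then $q^{(n)}\to q$ and, for fixed $k$ and large $n$,
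\[
V_{k_n}^{(n)}\le\big(J^{(n)}_{k_n}\big)^{-1}\le\big(J_k^{(n)}\big)^{-1}\longrightarrow J_k^{-1}.
\]
By Lemma~\ref{lem:lim}, every subsequence has a further subsequence along which $V^{(n)}_{k_n}\to V'\le V$. Along it, Lemma~\ref{lem:exp} and Lindeberg's theorem give $\sqrt n(\hat q_n-q^{(n)})\Rightarrow N(0,V')$.

By Rosenthal's inequality, the absolute moment of order $b>2$ of $\sqrt n\,\P_n\xi^{(n)}_{k_n}$ is at most $c_b(1+n^{1-b/2}\Lambda_n^b)$. Since $\hat q_n$ is bounded and $\P(\Omega_n^c)$ decays faster than any power of $n$, each moment of $\sqrt n(\hat q_n-q^{(n)})$ stays bounded. The risks therefore converge to $\int L\,dN(0,V')$, and (A4) completes the proof.
\end{proof}

\begin{rmk}
As in H\'ajek's formulation \cite{Haj}, the neighborhoods shrink after $n\to\infty$. The least favorable submodels pass through the laws $P_\delta$. We do not claim that $V(P)$ always equals the bound computed from submodels through $P$ itself.
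\end{rmk}

\subsection{Comparison with earlier estimators}\label{sec:comp}
We consider the entry $q_{12}$ and write $v$ for the corresponding diagonal entry of $V(P)$. For $p\ge0$ let $f_p(q_{12})=\E(G_1G_2)\sg{p}$. By Mehler's formula, $f_p$ is an odd power series with nonnegative coefficients and linear coefficient $m(p+1)^2$, so $f_p'>0$.

For independent scales with known laws, the estimator of \cite{MDR} solves $f_p(q_{12})=\P_ng_p$, where $g_p(x)=(x_1x_2)\sg{p}/(\E R_1^p\,\E R_2^p)$. If $R_1$ and $R_2$ have finite moments of order $2p$, its asymptotic variance is
\[
v_p=\Var g_p(X)\big/f_p'(q_{12})^2.
\]
For stable-like laws this moment condition reads $p<\min(\alpha_1,\alpha_2)/2$. The case $p=1$ is the moment estimator for $t$-like laws. The case $p=0$ is the sign estimator, for which the scales need not be independent.

\begin{prop}\label{prop:comp}
\emph{(i)} For every partition and every $P\in\mathcal P$, one has $v<v_0$.

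\emph{(ii)} Let $\mathcal B$ be the partition into singletons, let $p>0$, and assume $\E R_j^{2p}<\infty$ for $j=1,2$. With $H_j=|X_j|^p/\E|X_j|^p$,
\begin{equation}\label{eq:gain}
v\le v_p-\Big(\frac{f_p(q_{12})}{f_p'(q_{12})}\Big)^2\Var(H_1-H_2).
\end{equation}
Moreover, $v<v_p$ if $q_{12}\ne0$ or if $\E R_1^b=\infty$ for some $b>0$. In particular, $v<v_p$ for all stable-like and $t$-like laws.
\end{prop}

\begin{proof}
We treat (i) as the case $p=0$, $H_1=H_2=1$. Put
\[
s=\sgn(X_1X_2),\qquad H=sH_1H_2,\qquad \theta=\E H=f_p(q_{12})/m(p)^2,
\]
and let $\theta'$ be the derivative of $\theta$ in $q_{12}$. Then $v_p=\Var H/\theta'^2$. We first show that
\[
\zeta:=H-\theta-\theta(H_1+H_2-2)
\]
belongs to $\mathcal E$. For $p=0$ this holds by definition. In case (ii), let $g$ be centered and orthogonal to $\mathcal E$. For $u=(\{1,2\},(t,t,0,\ldots,0))$ and $z=it$, the relation $P[g\psi_u]=0$ reads
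\[
m(z)^2P\big[g\,s|x_1x_2|^z\big]=\E\big[s|G_1G_2|^z\big]\Big(P\big[g|x_1|^z\big]P|x_2|^z+P\big[g|x_2|^z\big]P|x_1|^z\Big).
\]
Both sides are continuous for $0\le\Re z\le p$ and holomorphic in the interior. By the reflection principle they agree at $z=p$, which says that $P[g\zeta]=0$. As $\zeta$ is centered, $\zeta\in\mathcal E$.

Let $\xi$ be the component of $V\ell^*$ corresponding to $q_{12}$, so that $P\xi^2=v$. The law of $(X_1,X_2)$ does not involve the other correlations. Hence $P[\psi\xi]=v\,P[\psi\ell_{12}]$ for every $\psi\in\mathcal E$ that depends only on $(x_1,x_2)$. Since $P[\zeta\ell_{12}]=\theta'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
v\le P\zeta^2/\theta'^2.
\end{equation}
If equality holds, then $\zeta=\theta'\xi$, and for all such $\psi$
\begin{equation}\label{eq:eq}
P[\psi\zeta]=v\theta'\,P[\psi\ell_{12}].
\end{equation}
Below we use the odd function $\kappa(y)=\E\big(q_{12}y+\sqrt{1-q_{12}^2}\,Z\big)\sg{p}$.

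(i) For $\Re z>-1$ put
\[
K(z)=\E[s|G_1|^z]/m(z)=\E[|Z|^z\kappa(|Z|)]/m(z).
\]
With $\bar t=(t,0,\ldots,0)$, we have $\psi_{\{1,2\},\bar t}-K(it)\psi_{\emptyset,\bar t}=(s-K(it))|x_1|^{it}$. If $v=v_0$, we may apply (\ref{eq:eq}) to this function. Dividing by $P|x_1|^{it}$, which is nonzero for small $t$, we get
\[
1-K(z)^2=v\theta'\,\partial_{q_{12}}K(z)
\]
for small imaginary $z$. By analytic continuation this holds for $\Re z>-1$. Now $\kappa(y)=2\Phi\big(q_{12}y/\sqrt{1-q_{12}^2}\big)-1$ and its derivative in $q_{12}$ are bounded by $c|y|$, while $m(z)\to\infty$ as $z\downarrow-1$. So $K(z)$ and $\partial_{q_{12}}K(z)$ both tend to zero, a contradiction.

(ii) Suppose $q_{12}>0$, so that $\kappa$ is increasing. Chebyshev's association inequality, under the law of $|Z|$ weighted by $|Z|^p/m(p)$, gives
\[
\E\big[G_1\sg{2p}G_2\sg{p}\big]=\E\big[|Z|^{2p}\kappa(|Z|)\big]\ge\frac{m(2p)}{m(p)}f_p(q_{12}).
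\]
Multiplying by $\E R_1^{2p}/\big((\E R_1^p)^2m(p)^3\big)$, we get $\E[HH_1]\ge\theta\,\E H_1^2$. The same holds for $H_2$. Therefore $\theta\Cov(H,H_j)\ge\theta^2\Var H_j$ for $j=1,2$, and by symmetry this is true for every $q_{12}$. It follows that
\begin{align*}
P\zeta^2&\le\Var H-2\theta^2(\Var H_1+\Var H_2)+\theta^2\Var(H_1+H_2)\\
&=\Var H-\theta^2\Var(H_1-H_2).
\end{align*}
With (\ref{eq:cs}), this proves (\ref{eq:gain}). Since $(X_1,X_2)$ has a density, $\Var(H_1-H_2)>0$, so $v<v_p$ when $q_{12}\ne0$.

Suppose finally that $q_{12}=0$ and $v=v_p$. Then $\zeta=H$, and $\psi_u=\chi_u$ whenever $S=\{1,2\}$ and $t$ is supported on $\{1,2\}$. By (\ref{eq:eq}), the variable $H-v\theta'\,\E[G_1G_2\mid X_1,X_2]$ is orthogonal to these characters. By parity it is orthogonal to the other characters of $(x_1,x_2)$, so it vanishes. Then $H$ has finite moments of all positive orders, and so does $R_1$.
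\end{proof}

\begin{rmk}
If $Q=I$, then $\psi_u=\chi_u$ for all $S\ne\emptyset$, and $\ell_{jl}=\E[G_jG_l\mid X]$ is odd in $x_j$. Hence $\ell^*=\ell$, and nothing is lost by not knowing $F$. If in addition $X$ is Gaussian, then $v=1$, whereas $v_0=\pi^2/4$.
\end{rmk}

\section{Stable-like risk factors with unknown marginal parameters}\label{sec:stable}

\subsection{Description of the model}
In the stable-like model $R_j=\sqrt2\,\sigma_jA_j^{1/2}$, where the $A_j$ are independent and $\E e^{-sA_j}=\exp(-s^{\alpha_j/2})$. Thus $\E\cos(sX_j)=\exp(-|\sigma_js|^{\alpha_j})$. The off-diagonal entries of the covariance matrix of \cite{MDR} are $2\sigma_j\sigma_lq_{jl}$. We take the whole parameter
\[
\vartheta=(q,\alpha,\sigma)\in\Theta\times\,]0,2[^d\times\,]0,\infty[^d
\]
to be unknown, and write $P_\vartheta$ for the law of $X$. By the formula for the moments of a positive stable law, (\ref{eq:fact}) holds with
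\begin{equation}\label{eq:mel}
\phi_{\{j\}}(t)=(\sqrt2\,\sigma_j)^{it_j}\,\frac{\Gamma(1-it_j/\alpha_j)}{\Gamma(1-it_j/2)}.
\end{equation}

\subsection{Estimation}
We repeat the construction of \S\ref{sec:est} with $\vartheta$ in place of $q$, using the equations $P\chi_u-P_\vartheta\chi_u=0$ and the functions $\chi_u-P\chi_u$, $u\in\mathcal U_k$. The preliminary estimator consists of $\tilde q_n$ and Press's estimators \cite{Pre}, which solve
\[
\P_n\cos(sx_j)=\exp\big(-(\tilde\sigma_js)^{\tilde\alpha_j}\big),\qquad s=1,2.
\]
If there is no solution in the parameter set, a fixed value is used. Denote the outputs of (\ref{eq:est}) by $\hat\vartheta_n$ and $\hat V^\circ_n$.

\begin{prop}
The family $(P_\vartheta)$ is differentiable in quadratic mean, with nonsingular Fisher information $I(\vartheta)$. One has $\hat V_n^\circ\to I(\vartheta)^{-1}$ in probability, and
\[
\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow N\big(0,I(\vartheta)^{-1}\big),\qquad
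n\ip{(\hat V^\circ_n)^{-1}(\hat\vartheta_n-\vartheta)}{\hat\vartheta_n-\vartheta}\Rightarrow\chi^2_{r+2d}.
\]
The bound of Theorem~\ref{thm:clt}(ii) holds for $(\hat\vartheta_n,\hat V^\circ_n)$, uniformly for $\vartheta$ in compact sets. The $q$-block of $I(\vartheta)^{-1}$ is at most $V(P_\vartheta)$, so the inequalities of Proposition~\ref{prop:comp} hold for this estimator too.
\end{prop}

\begin{proof}
Omit the index $j$ and put $a=\alpha/2$. By Kanter's representation \cite{Kan}, we may take
\[
A=\frac{\sin aU}{(\sin U)^{1/a}}\Big(\frac{\sin(1-a)U}{E}\Big)^{(1-a)/a},
\]
with $U$ uniform on $]0,\pi[$ and $E$ an independent standard exponential variable. Thus $\log R=\mu(U)-b\log E$, where $b=(2-\alpha)/(2\alpha)$ and $\mu$ is smooth in $(\alpha,\sigma)$. Its gradient satisfies $|\nabla\mu(U)|\le c(1+|\log\sin U|)$, locally uniformly in $(\alpha,\sigma)$. The density of $(U,\log R)$ is positive and smooth in $(\alpha,\sigma)$, with score
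\[
b^{-1}\big((1-E)(\nabla\mu(U)-\nabla b\,\log E)-\nabla b\big).
\]
Its information is finite and continuous. By (A1) and (A2), $(P_\vartheta)$ is differentiable in quadratic mean, with a score $\ell^\circ$ whose second moment is locally bounded.

Next, $D_1$ has full column rank. Indeed, a vector in its kernel has zero $q$-component by (\ref{eq:shep}). At $t_j=1$, the squared modulus of (\ref{eq:mel}) is a constant multiple of $(\pi/\alpha_j)/\sinh(\pi/\alpha_j)$, which has nonzero derivative. So the $\alpha_j$-component is zero. The $\sigma_j$-derivative of (\ref{eq:mel}) is nonzero, so the $\sigma_j$-component vanishes as well. Since $\Sigma_1$ is bounded, $J_k^{-1}\le J_1^{-1}\le cI$ on compact sets. This replaces the last bound in (\ref{eq:J}).

By (\ref{eq:mel}), each $\vartheta$-derivative of $P_\vartheta\chi_u$ is at most $e^{c(1+|t|)}$ on compact sets. Include the $2d$ cosines in the definition of $\Omega_n$. The preliminary estimator is then within $\Lambda_n/\sqrt n$ of $\vartheta$ on $\Omega_n$, being a smooth function of the averages involved. With these bounds, the proofs of Lemmas~\ref{lem:lim} and \ref{lem:exp} and of Theorem~\ref{thm:clt} apply unchanged. The centered characters span a dense subspace of the centered functions in $L^2(P_\vartheta)$, so now $\ell^*=\ell^\circ$ and $J=I(\vartheta)$.

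For the last claim, return to the objects $\Psi^k$, $\mathcal E$, $\ell^*$ and $V$ of \S\ref{sec:est}. Differentiating $\Psi^k(q,P_\vartheta)=0$ in $(\alpha,\sigma)$ shows that the scores for these parameters are orthogonal to $\mathcal E$. Hence $P_\vartheta[V\ell^*\ell^{\circ\top}]=(I\ \,0)$. The projection of $V\ell^*$ on the span of $\ell^\circ$ therefore has covariance equal to the $q$-block of $I(\vartheta)^{-1}$, while $V\ell^*$ has covariance $V$.
\end{proof}

\section{Concluding remarks}
The correlations of the stable-like and $t$-like models can be estimated with no knowledge of the marginals, and more accurately than by any single signed moment with known marginals. The same construction is optimal when the scales are allowed to be dependent. If independence is in doubt, the partition with one block is always valid.

Our results concern independent observations with known center, in fixed dimension. The estimator requires the Gaussian integrals $M_u(\tilde q_n)$ and their first derivatives on a grid whose size is exponential in $d$. We have not studied its numerical performance or its effect on Value-at-Risk backtests.

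\appendix
\section{Results from asymptotic statistics}\label{sec:app}
A family of laws $P_\tau$ with densities $p_\tau$ is \emph{differentiable in quadratic mean} at $\tau_0$, with score $\ell$, if
\[
\big\|\sqrt{p_{\tau_0+\tau}}-\sqrt{p_{\tau_0}}-\tfrac12\ip{\tau}{\ell}\sqrt{p_{\tau_0}}\big\|_{L^2}=o(|\tau|).
\]
Its information is $I_0=P_{\tau_0}[\ell\ell^\top]$. For bounded $f$, the gradient of $P_\tau f$ at $\tau_0$ is $P_{\tau_0}[f\ell]$. Products of such families have the same property, and the scores add. We use the following facts.
\begin{itemize}
\item[(A1)] If $\sqrt{p_\tau(x)}$ is continuously differentiable in $\tau$ for each $x$, and the Fisher information is finite and continuous, then the family is differentiable in quadratic mean with score $\nabla\log p_\tau$ \cite[Lemma~7.6]{vdV}.
\item[(A2)] If the laws of $Y$ are differentiable in quadratic mean with score $\ell$, so are the laws of any fixed measurable function $X$ of $Y$, with score $\E[\ell(Y)\mid X]$ \cite[Prop.~A.5.5]{BKRW}.
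\item[(A3)] If $I_0$ is nonsingular, then for all estimators $T_n$, loss functions $L$ and neighborhoods $O$ of $\tau_0$ \cite[Thm.~8.11]{vdV},
\[
\liminf_n\sup_{\tau\in O}\E_\tau L\big(\sqrt n(T_n-\tau)\big)\ge\int L\,dN(0,I_0^{-1}).
\]
\item[(A4)] For a loss function $L$, the integral $\int L\,dN(0,C)$ is nondecreasing in the covariance matrix $C$. This follows from Anderson's lemma \cite[Lemma~8.5]{vdV}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Aom} K.~Aomoto, \emph{Configurations and invariant Gauss--Manin connections of integrals I}, Tokyo J. Math. \textbf{5} (1982).
\bibitem{BRB} A.~Bhadra, A.~Rao and V.~Baladandayuthapani, \emph{Inferring network structure in non-normal and mixed discrete-continuous genomic data}, Biometrics \textbf{74} (2018); arXiv:1604.00376.
\bibitem{BKRW} P.~J. Bickel, C.~A.~J. Klaassen, Y.~Ritov and J.~A. Wellner, \emph{Efficient and adaptive estimation for semiparametric models}, Johns Hopkins University Press, 1993.
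\bibitem{Blo} N.~Blomqvist, \emph{On a measure of dependence between two random variables}, Ann. Math. Statist. \textbf{21} (1950), 593--600.
\bibitem{BOT} T.~Bodnar, D.~Otryakhin and E.~Thors\'en, \emph{Estimation of sub-Gaussian random vectors using the method of moments}, arXiv:2207.13169.
\bibitem{CF} M.~Carrasco and J.-P. Florens, \emph{Generalization of GMM to a continuum of moment conditions}, Econometric Theory \textbf{16} (2000), 797--834.
\bibitem{FM} A.~Feuerverger and P.~McDunnough, \emph{On the efficiency of empirical characteristic function procedures}, J. Roy. Statist. Soc. Ser. B \textbf{43} (1981), 20--27.
\bibitem{FD} M.~Finegold and M.~Drton, \emph{Robust graphical modeling of gene networks using classical and alternative $t$-distributions}, Ann. Appl. Stat. \textbf{5} (2011), 1057--1080.
\bibitem{GRV} E.~Gassiat, J.~Rousseau and E.~Vernet, \emph{Efficient semiparametric estimation and model selection for multidimensional mixtures}, Electron. J. Stat. \textbf{12} (2018); arXiv:1607.05430.
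\bibitem{Haj} J.~H\'ajek, \emph{Local asymptotic minimax and admissibility in estimation}, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol.~1, 1972, 175--194.
\bibitem{HOP} M.~Hallin, H.~Oja and D.~Paindaveine, \emph{Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape}, Ann. Statist. \textbf{34} (2006), 2757--2789.
\bibitem{HRS} A.~Harvey, E.~Ruiz and N.~Shephard, \emph{Multivariate stochastic variance models}, Rev. Econom. Stud. \textbf{61} (1994), 247--264.
\bibitem{Kan} M.~Kanter, \emph{Stable densities under change of scale and total variation inequalities}, Ann. Probab. \textbf{3} (1975), 697--707.
\bibitem{KW} C.~A.~J. Klaassen and J.~A. Wellner, \emph{Efficient estimation in the bivariate normal copula model: normal margins are least favourable}, Bernoulli \textbf{3} (1997), 55--77.
\bibitem{MDR} C.~Marinelli, S.~d'Addona and S.~T. Rachev, \emph{Multivariate heavy-tailed models for Value-at-Risk estimation}, arXiv:1005.2862.
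\bibitem{Pre} S.~J. Press, \emph{Estimation in univariate and multivariate stable distributions}, J. Amer. Statist. Assoc. \textbf{67} (1972), 842--846.
\bibitem{SAW} J.~Segers, R.~van den Akker and B.~J.~M. Werker, \emph{Semiparametric Gaussian copula models: geometry and efficient rank-based estimation}, Ann. Statist. \textbf{42} (2014), 1911--1940.
\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
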